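\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{How full can a controlled Abelian sandpile be kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the control problem of de Jongh, J\'arai, Boucherie and van Lieshout, grains fall at random on an Abelian sandpile, and a controller may take away one grain between consecutive avalanches. We ask how much sand such a controller can keep in the pile, and what this costs in topplings. We work on the box $\{1,\dots,L\}^d$, with $d\ge2$ and $L$ large, where a stable site holds at most $m$ grains. The missing sand is measured by its long-run density $\delta$, weighted by the mean exit time of random walk. For $m\ge 2d-1$, every stationary deterministic policy with small $\delta$ has mean avalanche size between $c\delta^{-(d+1)}$ and $C\delta L^2$. For $m\ge 2d$, that is, when a toppling never empties a site, we construct policies that match the lower bound up to constants. In this case, removing grains can hold the pile arbitrarily close to full while the mean avalanche size stays bounded as $L\to\infty$, and the smallest sustainable $\delta$ is of order $L^{-2/(d+2)}$. Whether the bounds are attained for $m=2d-1$ remains open.
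\end{abstract}

\tableofcontents

\section{Introduction}

The Abelian sandpile model \cite{BTW,Dhar} selects its own density. When grains are added at random to a large box in $\ZZ^d$, $d\ge2$, the pile settles in a state in which a positive fraction of its capacity is unused and the mean avalanche size is proportional to the square of the side length. If sand represents load on a network, an operator would like to improve both figures. The two aims appear to conflict, since in a fuller pile more sites are ready to topple.

De Jongh, J\'arai, Boucherie and van Lieshout \cite{JJBL} introduced a Markov decision process (MDP) in which one grain may be removed before each addition, and used it to minimize the long-run avalanche size. Their cost places no value on the sand that stays in the pile, and their optimal policies on the path keep the intervention set almost empty. In this paper, we ask the opposite question. Can a controller that only removes sand keep the pile nearly full, and how large must the avalanches then be?

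We consider the box $V=\{1,\dots,L\}^d$ with $d\ge2$. A site topples when it holds more than $m$ grains, and then sends one grain in each of the $2d$ lattice directions. The smallest possible \emph{capacity} is $m=2d-1$, which is the convention used for lattices in \cite{JJBL}. The value $m=2d$ gives the other common convention, in which recurrent heights are $1,\dots,2d$. The choice of $m$ only shifts the heights of the uncontrolled stationary pile, but it affects which removals are feasible. Every value of $m$ gives an instance of the MDP of \cite{JJBL}; see Remark~\ref{rem:leaves}.

Let $\phi(x)$ be the mean exit time from $V$ of a random walk started at $x$. The \emph{deficit} of a stable configuration $\eta$ is
\begin{equation}\label{eq:deficit}
\delta(\eta)=\frac{\sum_{x\in V}\phi(x)\,(m-\eta(x))}{\sum_{x\in V}\phi(x)}.
\end{equation}
The weights come from the control problem: by \cite[Theorem 3.1]{JJBL}, the numerator is proportional to the difference between the bias of the never-intervene policy at the full configuration and at $\eta$. For a policy $\pi$ and an initial configuration $\eta$, we write $\delta^\pi(\eta)$ for the long-run average deficit and $g^\pi(\eta)$ for the long-run average avalanche size. Throughout, $c$, $C$, $K_0$ and $L_0$ denote positive constants that depend only on $d$ and $m$.

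Our first result shows that a nearly full pile can be sustained if the capacity is not minimal.

\begin{thm}\label{thm:upper}
Let $d\ge2$, $m\ge2d$ and $L^{-2/(d+2)}\le\varepsilon\le1$. There is a stationary deterministic policy $\pi$ such that, for every initial configuration $\eta$,
\[
\delta^\pi(\eta)\le C\varepsilon\qquad\text{and}\qquad g^\pi(\eta)\le C\varepsilon^{-(d+1)}.
\]
\end{thm}

Our second result shows that neither the exponent $d+1$ nor the range of $\varepsilon$ can be improved. It includes the minimal capacity.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $m\ge2d-1$ and $L\ge L_0$. For any stationary deterministic policy $\pi$ and any initial configuration $\eta$, the numbers $g=g^\pi(\eta)$ and $\delta=\delta^\pi(\eta)$ satisfy
\begin{enumerate}
\item[(a)] $g\ge c\,\delta^{-(d+1)}$ if $\delta\le c$;
\item[(b)] $g\le C\delta L^2$;
\item[(c)] $\delta\ge cL^{-2/(d+2)}$.
\end{enumerate}
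\end{thm}

Part (a) says that a nearly full pile must topple often. Part (b) says that it can accept only a small amount of new sand to sustain these topplings. The two constraints meet at the deficit in part (c). For $m\ge2d$, we thus obtain the trade-off between load and avalanche size up to constants.

\begin{cor}\label{cor:tradeoff}
Let $d\ge2$ and $m\ge2d$.
\begin{enumerate}
\item[(i)] For $L\ge L_0$, $K\ge K_0$ and any initial configuration, the smallest average deficit of a stationary deterministic policy with average avalanche size at most $K$ lies between two constant multiples of
\[
\max\bigl\{K^{-1/(d+1)},\,L^{-2/(d+2)}\bigr\}.
\]
\item[(ii)] For each $\theta>0$ there is a $K<\infty$ such that, for all sufficiently large $L$, some stationary deterministic policy has unweighted mean height at least $m-\theta$ and average avalanche size at most $K$.
\end{enumerate}
\end{cor}

The rule behind Theorem~\ref{thm:upper} is simple. The controller periodically records where sand is missing. It keeps the grains that pay off this record, and takes every other grain back from its landing site once the avalanche has ended. Both bounds in Theorem~\ref{thm:lower} rest on the fact that toppling numbers are integers. One ingredient, Proposition~\ref{prop:mean}, is a lower bound on the expected avalanche size in an arbitrary nearly full configuration and involves no control.

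\subsection{Related work}

Numerical studies of controlled sandpiles include the triggering of avalanches \cite{CA} and the steering of additions \cite{NBD}. Rigorous results on grain removal were obtained in \cite{JBL} for a single intervention and in \cite{JJBL} for the average cost. The latter paper solves its problem on the path, the complete graph and the star. Its optimality criterion requires an intervention set that does not topple, a condition that we do not use. We are not aware of earlier bounds on the largest load that a removal policy can sustain.

The operation of adding a grain, stabilizing, and removing the grain again was studied by Caracciolo, Paoletti and Sportiello \cite{CPS1,CPS2}. They allow general capacities, calling the minimal one \emph{tight}, and prove that repeating this operation at random sites leads to a unique absorbing state. Kalinin and Shkolnikov \cite{KS} showed that finitely many additions to the full planar configuration are described by tropical curves. The limit of many additions is related to the Monge--Amp\`ere equation in \cite{LS,KLSS}. In these tropical limits a prepared pile is gradually depleted, whereas our policies reach a nearly full state from any configuration and maintain it. The update of our barrier in Section~\ref{ssec:barrier} is the single-point operator of the tropical sandpile \cite{KS}. We use it only as an upper bound, through the least action principle \cite{FLP}.

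The proof of Theorem~\ref{thm:lower} borrows three further ideas. The iteration over scales in Section~\ref{ssec:large} is modeled on nondegeneracy arguments for free boundaries \cite{AC}. The summability of third differences of the lattice Green's function has been combined with integrality in \cite{SV,HJL}. The union bound in Proposition~\ref{prop:transport} is the standard one for greedy lattice animals \cite{CGGK}.

\subsection{Organization}

Section~\ref{sec:model} defines the model and lists the lattice estimates that we need. Section~\ref{sec:policy} constructs the policy and proves Theorem~\ref{thm:upper}. Section~\ref{sec:general} treats general policies and proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}. Section~\ref{sec:discussion} describes the questions that remain.

\section{Model definition}\label{sec:model}

In this section, we describe the controlled dynamics and fix notation. The values of $c$ and $C$ may change from line to line.

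\subsection{The sandpile with capacity $m$}

We write $|x|$ for the maximum norm on $\ZZ^d$, $|x|_2$ for the Euclidean norm, and $Q_\rho(x)=\{y\in\ZZ^d:|y-x|\le\rho\}$. For functions on $\ZZ^d$, let
\[
\Delta f(x)=\sum_{y\sim x}\bigl(f(x)-f(y)\bigr),\qquad f(A)=\sum_{x\in A}f(x),\qquad \langle f,h\rangle=\sum_x f(x)h(x).
\]
Functions on $V$ are extended by zero. The function $\phi$ is the solution of $\Delta\phi=1$ on $V$ that vanishes outside $V$. Hence
\begin{equation}\label{eq:green}
\langle\phi,\Delta U\rangle=U(V)\qquad\text{for every function $U$ on $V$.}
\end{equation}

Fix an integer $m\ge2d-1$. The set of stable configurations is $\Omega=\{0,\dots,m\}^V$. A site with more than $m$ grains topples, losing $2d$ grains and giving one to each lattice neighbor. Grains that leave $V$ are lost. The stabilization of a configuration $\zeta$ is $\zeta^\circ=\zeta-\Delta U$ on $V$, where the \emph{odometer} $U$ counts the topplings at each site. The least action principle \cite{FLP} states that
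\begin{equation}\label{eq:lap}
F:V\to\ZZ_{\ge0}\quad\text{and}\quad\zeta-\Delta F\le m\text{ on }V\qquad\Longrightarrow\qquad U\le F.
\end{equation}
For $\xi\in\Omega$, let $n(\xi,x)$ be the total number of topplings in the stabilization of $\xi+\one_x$, and put $\bar n(\xi)=L^{-d}\sum_{x\in V}n(\xi,x)$.

\subsection{Policies, gain and deficit}

In state $\eta_t\in\Omega$, the controller either does nothing or removes one grain from a nonempty site. We write $\eta^a$ for the result of action $a$ in state $\eta$. A grain is then added at a uniformly random site, independently of the past, and stabilization gives $\eta_{t+1}$.

A stationary deterministic policy $\pi$ assigns a feasible action $\pi(\eta)$ to each $\eta\in\Omega$. Given $\eta_1=\eta$, the Ces\`aro averages of the laws of $\eta_t$ converge to a stationary distribution $\mu$ of the induced chain. We define
\begin{equation}\label{eq:averages}
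g^\pi(\eta)=\sum_{\zeta\in\Omega}\mu(\zeta)\,\bar n\bigl(\zeta^{\pi(\zeta)}\bigr),\qquad
\delta^\pi(\eta)=\sum_{\zeta\in\Omega}\mu(\zeta)\,\delta(\zeta).
\end{equation}
Thus $g^\pi$ is the gain when interventions are free. An intervention cost $\beta$ raises the gain by at most $\beta$.

\begin{remark}\label{rem:leaves}
The MDP of \cite{JJBL} is defined on any finite graph, with a vertex toppling when its height reaches its degree. Attach $j=m-2d+1$ leaves to each site of the box, so that every site has degree $m+1$. A leaf immediately passes any grain it receives to its site. The MDP on this graph therefore has exactly our states, actions and transition probabilities. Its expected avalanche size, which also counts topplings of leaves, is $(j+1)\bar n+j/(j+1)$.
\end{remark}

\subsection{Lattice estimates}

For $x\in V$ and any neighbors $y\sim z$ in $\ZZ^d$, we have
\begin{equation}\label{eq:phi}
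\frac{\dist(x,V^c)^2}{2d}\le\phi(x)\le L^2,\qquad|\phi(y)-\phi(z)|\le L.
\end{equation}
Indeed, the maximum principle bounds $\phi(y)$ on $V$ from below by $(\dist(x,V^c)^2-|y-x|_2^2)/(2d)$ and from above by $y_i(L+1-y_i)/2$ for each $i$. The difference $\phi(\cdot+e_i)-\phi$ is harmonic on $V\cap(V-e_i)$, and by the upper bound it is at most $L$ in absolute value elsewhere. This gives the last inequality. In particular, $cL^{d+2}\le\phi(V)\le L^{d+2}$.

We also use the following standard facts.
\begin{enumerate}
\item[(F1)] If $\rho\ge64$ and $\Delta f\le0$ on $Q_\rho(x)$, then $f\le C\rho^{-d}f^+(Q_\rho(x))$ on $Q_{7\rho/8}(x)$. This mean value inequality follows from the bounds on the exit distribution of a ball in \cite[Section 6.3]{LL}.
\item[(F2)] There is a function $G$ on $\ZZ^d$ with $\Delta G=\one_0$ whose third differences at $x$ are at most $C(1+|x|)^{-d-1}$ in absolute value. One takes a multiple of the Green's function, or of the potential kernel if $d=2$, and combines its asymptotics with the difference estimates for harmonic functions \cite[Sections 4.3, 4.4 and 6.3]{LL}.
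\item[(F3)] If $S$ consists of at most half of the sites of $Q_\rho(x)$, then $|S|$ is at most $C\rho$ times the number of edges between $S$ and $Q_\rho(x)\setminus S$. This is the $\ell^1$ Poincar\'e inequality.
\item[(F4)] Any finite family of cubes $Q_\rho(x)$ has a disjoint subfamily that covers at least a fraction $3^{-d}$ of its union. This is the Vitali covering lemma.
\item[(F5)] Let $S\subset\ZZ^d$ be finite and connected, and let $H$ be a component of $\ZZ^d\setminus S$. Then the set of sites of $H$ adjacent to $S$ is connected by steps of maximum norm one \cite[Lemma 2]{Timar}.
\end{enumerate}

\section{A policy that keeps the pile nearly full}\label{sec:policy}

In this section, we assume that $m\ge2d$. We first analyze a rule with memory, and then pass to a stationary policy.

\subsection{The refill rule}

It is convenient to observe the pile just after each action. A \emph{round} consists of $T$ steps and starts from a post-decision configuration $\xi_0$. In step $t$, a grain is added to $\xi_{t-1}$ at the random site $X_t$, the pile is stabilized, and the controller acts. The result is $\xi_t$.

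\begin{definition}\label{def:refill}
At the start of a round, the \emph{refill rule} records $Y_0=m-\xi_0$. For $t=1,\dots,T$, it acts as follows after the avalanche of step $t$.
\begin{itemize}
\item If $Y_{t-1}(X_t)>0$, it does not intervene and sets $Y_t=Y_{t-1}-\one_{X_t}$.
\item If $Y_{t-1}(X_t)=0$, it removes a grain from $X_t$ and sets $Y_t=Y_{t-1}$.
\end{itemize}
The next round starts from $\xi_T$ with a new record.
\end{definition}

The record ignores topplings. In particular, sand that an avalanche displaces is not replaced by new grains until the next round. Let $U_t$ be the total odometer of the first $t$ steps of the round.

\begin{lem}\label{lem:feasible}
Every removal prescribed by the refill rule is feasible. Moreover, $0\le Y_t\le Y_0$ and
\begin{equation}\label{eq:record}
\xi_t=m-Y_t-\Delta U_t\qquad\text{on }V,\quad 0\le t\le T.
\end{equation}
\end{lem}
\begin{proof}
If $X_t$ does not topple in step $t$, it still holds the added grain. If it topples, it retains at least $m+1-2d\ge1$ grains. This proves feasibility. In both cases of Definition~\ref{def:refill}, the grain added minus the grain removed equals $Y_{t-1}-Y_t$. The other claims follow by induction.
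\end{proof}

This lemma is the only place where $m\ge2d$ is needed.

\subsection{A barrier for the odometer}\label{ssec:barrier}

By \eqref{eq:record}, a function that stabilizes the pile in step $t$ has to accommodate only the current grain, and none of the earlier ones. We use a concave piecewise linear function with faces of diameter about $r$ at the start of the round. At each step we raise one face until a crease passes through the landing site.

\begin{prop}\label{prop:barrier}
For every $\xi_0\in\Omega$, every $T\ge1$ and every even integer $r\ge2$,
\[
\EE\Bigl[\max_{x\in V}U_T(x)\Bigr]\le C\Bigl(\frac{L^2}{r}+r\log(L+2)+\frac{r^{d+1}T}{L^d}\Bigr).
\]
\end{prop}
\begin{proof}
Let $I=\{0,\dots,\lfloor L/r\rfloor+1\}^d$ and $M=\lceil d(L+1)^2/(2r)\rceil$. For $k\in I$, define
\begin{equation}\label{eq:affine}
\ell_k(x)=M+\frac r2|k|_2^2-k\cdot x=M+\frac{|x-rk|_2^2-|x|_2^2}{2r}.
\end{equation}
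This affine function is integer-valued on $\ZZ^d$ and nonnegative on $\{0,\dots,L+1\}^d$. We construct integers $b_k(t)\ge0$, starting from $b_k(0)=0$, and put
\[
\Phi_t(x)=\min_{k\in I}\bigl(\ell_k(x)+b_k(t)\bigr).
\]
If at least two indices attain the minimum defining $\Phi_{t-1}(X_t)$, we set $b(t)=b(t-1)$. Otherwise, we raise the coefficient of the unique minimizer until it ties with a second index at $X_t$, and leave the other coefficients unchanged. Thus $\Phi_t\ge\Phi_{t-1}$.

We first show that $U_t\le\Phi_t$ on $V$. Since $\Phi_t$ is concave, each coordinate direction contributes a nonnegative amount to $\Delta\Phi_t$. At $x=X_t$ there are two minimizers $k,k'$, which we label so that $k_i>k_i'$ for some $i$. Then
\[
\Phi_t(x+e_i)+\Phi_t(x-e_i)\le2\Phi_t(x)-k_i+k_i'\le2\Phi_t(x)-1.
\]
Hence $\Delta\Phi_t\ge\one_{X_t}$. As $\Phi_t\ge0$ at the sites adjacent to $V$, also $\Delta(\Phi_t\one_V)\ge\one_{X_t}$ on $V$. Suppose that $U_{t-1}\le\Phi_{t-1}$ on $V$, which is true for $t=1$. Then $F=\Phi_t\one_V-U_{t-1}$ is nonnegative, and \eqref{eq:record} gives
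\[
\xi_{t-1}+\one_{X_t}-\Delta F=m-Y_{t-1}+\one_{X_t}-\Delta(\Phi_t\one_V)\le m\qquad\text{on }V.
\]
By \eqref{eq:lap}, $U_t-U_{t-1}\le F$. This completes the induction.

We next bound the growth of the coefficients. For $x\in V$, let $j(x)=\lfloor x/r\rfloor$, rounded coordinatewise. Both $j(x)$ and $j(x)+e_1$ belong to $I$, and either choice of $j$ satisfies $|x-rj|_2^2\le dr^2$. Suppose that $b_k$ is raised in step $t$, and choose $j\in\{j(X_t),j(X_t)+e_1\}$ different from $k$. The index $k$ is still a minimizer at $X_t$ after the update, so \eqref{eq:affine} yields
\[
b_k(t)\le b_j(t-1)+\ell_j(X_t)-\ell_k(X_t)\le b_j(t-1)+dr/2.
\]
Consequently, $Z_t=\sum_{k\in I}\exp(b_k(t)/r)$ satisfies
\[
Z_t-Z_{t-1}\le e^{d/2}\Bigl(\exp\bigl(b_{j(X_t)}(t-1)/r\bigr)+\exp\bigl(b_{j(X_t)+e_1}(t-1)/r\bigr)\Bigr).
\]
Given the past, $j(X_t)$ takes each value with probability at most $r^d/L^d$. It follows that
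\[
\EE Z_T\le|I|\bigl(1+2e^{d/2}r^d/L^d\bigr)^T.
\]
By Jensen's inequality,
\[
\EE\Bigl[\max_kb_k(T)\Bigr]\le r\log\EE Z_T\le dr\log(L+2)+2e^{d/2}r^{d+1}T/L^d.
\]
Finally, the choice $k=j(x)$ shows that $\Phi_T(x)\le M+dr/2+\max_kb_k(T)$ for $x\in V$.
\end{proof}

\subsection{Gain and deficit of the refill rule}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose an even integer $r$ with $1/\varepsilon\le r\le3/\varepsilon$, and run the refill rule with
\[
T=\bigl\lceil(3L/r)^{d+2}\bigr\rceil.
\]
Since $r\le3L^{2/(d+2)}$, we have $T\ge L^d$ and $r^2\le9L$. All three terms in Proposition~\ref{prop:barrier} are then at most $CL^2/r$. Thus, for any $\xi_0$,
\begin{equation}\label{eq:round}
\EE\,U_T(V)\le CL^{d+2}/r.
\end{equation}
Dividing by $T$ bounds the mean number of topplings per step by $Cr^{d+1}$ in every round.

By \eqref{eq:green} and \eqref{eq:record},
\[
\phi(V)\,\delta(\xi_t)=\langle\phi,Y_t\rangle+U_t(V).
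\]
As $T\ge L^d$, each site receives an addition during the round with probability at least $1/2$. Since $Y_0\le m$, this gives $\EE Y_T\le(1-\frac1{2m})Y_0$. Together with \eqref{eq:round}, we obtain
\[
\EE\,\delta(\xi_T)\le\Bigl(1-\frac1{2m}\Bigr)\delta(\xi_0)+\frac Cr,\qquad
\EE\,\delta(\xi_t)\le\delta(\xi_0)+\frac Cr\quad(0\le t\le T).
\]
Iterating the first inequality over rounds and then applying the second shows that the expected post-decision deficit is eventually at most $C/r$. The deficit before an action is no larger than the deficit after it.

Now give the MDP the one-step cost
\[
\varepsilon^{d+1}\,\bar n(\eta^a)+\varepsilon^{-1}\delta(\eta).
\]
We have shown that the refill rule has long-run average cost at most $C$ from every initial state.

The rule is a history-dependent policy in the usual sense, because the configurations before and after an addition and its avalanche determine the landing site. Otherwise, $\one_x-\one_y=\Delta F$ on $V$ for some $x\ne y$ and some integer function $F$ on $V$. After possibly exchanging $x$ and $y$, the maximum of $F$ is positive. Summing $\Delta F$ over the set where it is attained gives at least $2d$, a contradiction.

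A finite MDP has a stationary deterministic policy that is average-cost optimal from every state among all history-dependent policies \cite[Theorem 9.1.8]{Puterman}. Such a policy $\pi$ satisfies $\varepsilon^{d+1}g^\pi(\eta)+\varepsilon^{-1}\delta^\pi(\eta)\le C$ for all $\eta$. Both terms are nonnegative, so the theorem follows.
\end{proof}

\section{Bounds for general policies}\label{sec:general}

In this section, we allow any $m\ge2d-1$. We bound the number of topplings in a nearly full pile first from below and then from above, and finally compare the two bounds.

\subsection{Avalanches in a nearly full configuration}\label{ssec:large}

We show that an avalanche has at least $cR^{d+1}$ topplings unless, at some scale $\rho\le R$, the number of grains missing near its origin is comparable to the surface area $\rho^{d-1}$. The following lemma treats one scale. The center $x$ is fixed, and we abbreviate $Q_\rho=Q_\rho(x)$.

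\begin{lem}\label{lem:scale}
There is a constant $\alpha>0$ with the following property. Let $\rho\ge64$ be a power of $4$, let $D\ge0$, and let $w:\ZZ^d\to\ZZ_{\ge0}$ satisfy $\Delta w\le D$ on $Q_\rho$ and $w(Q_\rho)\le\alpha\rho^{d+1}$. Then
\begin{enumerate}
\item[(i)] at most $CD(Q_\rho)$ edges inside $Q_{\rho/4}$ join $\{w=0\}$ to $\{w>0\}$;
\item[(ii)] $w(Q_{\rho/4})\le\rho\,|\{w>0\}\cap Q_{\rho/4}|+C\rho^2D(Q_\rho)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $v$ solve $\Delta v=D$ on $Q_\rho$ and vanish elsewhere. Then $v\ge0$, and \eqref{eq:green} and \eqref{eq:phi}, applied to the cube $Q_\rho$, give $v(Q_\rho)\le C\rho^2D(Q_\rho)$. Applying (F1) to $w-v$ and taking $\alpha$ small, we obtain
\begin{equation}\label{eq:wv}
w\le v+\rho/8\qquad\text{on }Q_{7\rho/8}.
\end{equation}
Summing over $\{w>0\}\cap Q_{\rho/4}$ proves (ii).

For (i), define
\[
\psi(y)=\min\bigl\{(|y-x|-\rho/4)^+,\rho/8\bigr\},\qquad S=\{w>\psi\},\qquad F=(w-\psi)^+.
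\]
The function $\psi$ is integer-valued and changes by at most one along each edge. Choose a cutoff $0\le\chi\le1$ that equals one on $Q_{\rho/2}$, vanishes outside $Q_{3\rho/4}$, and satisfies $|\Delta\chi|\le C\rho^{-2}$. For an edge $yz$, write $\nabla f=f(y)-f(z)$. We claim that every edge satisfies
\begin{equation}\label{eq:edge}
\nabla(\chi\one_S)\,\nabla w-\nabla\chi\,\nabla F\ge0,
\end{equation}
and that the left side is at least one for the edges counted in (i).

Suppose first that the edge lies inside $Q_{\rho/2}$. The left side is then $\nabla\one_S\,\nabla w$, which vanishes unless exactly one endpoint lies in $S$. If $y\in S$ and $z\notin S$, then integrality gives
\[
w(y)\ge\psi(y)+1\ge\psi(z)\ge w(z).
\]
This proves \eqref{eq:edge}. Inside $Q_{\rho/4}$ we have $\psi=0$, so each counted edge contributes at least one.

For any other edge, $\psi=\rho/8$ at both endpoints. If both or neither lie in $S$, the left side is zero. If $y\in S$ and $z\notin S$, it equals
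\[
\chi(y)\bigl(w(y)-w(z)-F(y)\bigr)+\chi(z)F(y)\ge0.
\]
This proves the claim.

Summing \eqref{eq:edge} over all edges bounds the number in (i) by $\langle\chi\one_S,\Delta w\rangle-\langle\Delta\chi,F\rangle$. The first term is at most $D(Q_\rho)$. On the support of $\Delta\chi$ we have $\psi=\rho/8$, and hence $F\le v$ by \eqref{eq:wv}. Thus $|\langle\Delta\chi,F\rangle|\le C\rho^{-2}v(Q_\rho)\le CD(Q_\rho)$.
\end{proof}

\begin{lem}\label{lem:nondeg}
There are constants $\gamma>0$ and $\rho_0$ with the following property. Let $\xi\in\Omega$ and $D=m-\xi$. Let $R\ge\rho_0$ be a power of $4$ with $Q_R(x)\subseteq V$, and suppose that
\begin{equation}\label{eq:sparse}
D(Q_\rho(x))\le\gamma\rho^{d-1}\qquad\text{for }\rho=1,\dots,R.
\end{equation}
Then $n(\xi,x)\ge\gamma R^{d+1}$.
\end{lem}
\begin{proof}
Fix a power of four $\rho_0\ge64$ such that $|Q_\rho|\le\frac\alpha2\rho^{d+1}$ for all $\rho\ge\rho_0$. We will take $\gamma<1$ small in terms of $\alpha$ and $\rho_0$. Let $U$ be the odometer of $\xi+\one_x$. The final configuration is stable, so
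\begin{equation}\label{eq:super}
\Delta U\ge\one_x-D\qquad\text{on }V.
\end{equation}
By \eqref{eq:sparse} with $\rho=1$, we have $D(x)=0$, and hence $\Delta U(x)\ge1$.

Suppose that $U(V)<\gamma R^{d+1}$. Call an integer $k$ a median on a cube if each of $\{U<k\}$ and $\{U>k\}$ contains at most half of its sites. Let $k$ be a median on $Q_{R/4}$. Then $0\le k\le C\gamma R$. Define
\[
w_0=(k-U)^+,\qquad w_1=(k+1-U)^+.
\]
Both functions satisfy $\Delta w_i\le D$ on $V$. Indeed, $\Delta w_i\le0$ where $w_i=0$, and $\Delta w_i\le-\Delta U\le D$ where $w_i>0$, by \eqref{eq:super}.

Call a power of four $\rho\le R$ \emph{good} if $w_0(Q_\rho)\le\frac\alpha2\rho^{d+1}$ and $k$ is a median on $Q_{\rho/4}$. Since $w_0\le k$, the scale $R$ is good for small $\gamma$.

Let $\rho\ge\rho_0$ be good. As $w_1\le w_0+1$, Lemma~\ref{lem:scale} applies to both functions. Note that $\{w_0>0\}=\{U<k\}$ and $\{w_1=0\}=\{U>k\}$. Part (i) of that lemma and (F3) give
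\begin{equation}\label{eq:flat}
|\{U\ne k\}\cap Q_{\rho/4}|\le C\rho D(Q_\rho)\le C\gamma\rho^d.
\end{equation}
Part (ii) then gives $w_0(Q_{\rho/4})\le C\gamma\rho^{d+1}$. For small $\gamma$, this is at most $\frac\alpha2(\rho/4)^{d+1}$, and \eqref{eq:flat} shows that $k$ is a median on $Q_{\rho/16}$. Thus $\rho/4$ is good.

By induction, \eqref{eq:flat} holds for $\rho=\rho_0$. If $C\gamma\rho_0^d<1$, it says that $U$ is constant on $Q_{\rho_0/4}$. This contradicts $\Delta U(x)\ge1$.
\end{proof}

\begin{prop}\label{prop:mean}
If $1/L\le\varepsilon\le c$ and $\xi\in\Omega$ satisfies $\delta(\xi)\le\varepsilon$, then $\bar n(\xi)\ge c\,\varepsilon^{-(d+1)}$.
\end{prop}
\begin{proof}
Write $V_\theta=\{x\in V:\dist(x,V^c)>\theta L\}$ and $D=m-\xi$. By \eqref{eq:phi}, $D(V_{1/8})\le C\varepsilon L^d$. Let $R$ be the largest power of four not exceeding $c_1/\varepsilon$, where $c_1\le1/8$ is a small constant. Then $R\le L/8$, and $R\ge\rho_0$ once $\varepsilon$ is small enough in terms of $c_1$.

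Each $x\in V_{1/4}$ that violates \eqref{eq:sparse} is the center of a cube $Q\subseteq V_{1/8}$ with $|Q|\le CR\,D(Q)$. By (F4), the number of such sites is at most
\[
CR\,D(V_{1/8})\le Cc_1L^d.
\]
For small $c_1$, this is at most $|V_{1/4}|/2$. Lemma~\ref{lem:nondeg} applies to the remaining sites of $V_{1/4}$, of which there are at least $cL^d$.
\end{proof}

\subsection{Transport through a nearly full pile}\label{ssec:transport}

In stationarity, topplings are sustained by the grains that the controller does not remove. We show that a pile that is to stay nearly full can pass on only few of these grains. The reason is that an isolated cluster in the Laplacian of an integer function has total mass zero, and random additions at low density are mostly isolated.

Let $U:\ZZ^d\to\ZZ$ have finite support, and put $f=\Delta U$. For a constant $\kappa\in(0,1]$ fixed in the next lemma, call a site $x$ \emph{regular} if
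\[
\sum_{y\in\ZZ^d}\frac{|f(y)|}{(1+|x-y|)^{d+1}}<\kappa.
\]
Since $f$ is integer-valued, it vanishes at regular sites.

\begin{lem}\label{lem:neutral}
If $\kappa$ is small enough, depending only on $d$, then $f(S)=0$ for every finite connected set $S$ all of whose neighbors outside $S$ are regular.
\end{lem}
\begin{proof}
As $U$ has finite support, $U=G*f$. Let $x$ be regular. By (F2), each third forward difference of $U$ based in $Q_2(x)$ is at most $C\kappa$ in absolute value. These differences are integers, so they vanish if $C\kappa<1$. By Newton's interpolation formula, $U$ agrees on $Q_2(x)$ with a polynomial $P_x$ of degree at most two. The function $\Delta P_x$ is constant and equals $f(x)=0$. If $x'$ is also regular and $|x-x'|=1$, then $P_x=P_{x'}$, since the two polynomials agree on a box with at least four sites per side.

Let $H$ be a component of $\ZZ^d\setminus S$. By (F5), a single harmonic polynomial $P$ agrees with $U$ at both endpoints of every edge between $S$ and $H$. These edges form the entire edge boundary of $H$. Since $d\ge2$, either $H$ or its complement is finite. Summing $\Delta P=0$ over this finite set gives
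\[
\sum_{y\in S,\ z\in H,\ y\sim z}\bigl(U(y)-U(z)\bigr)=0.
\]
The sum of the left side over all components $H$ is $f(S)$.
\end{proof}

For a finite set $A$, let $\partial A$ consist of the sites of $A$ that have a neighbor outside $A$. Call $\Gamma\subseteq A$ \emph{anchored} if each of its components meets $\partial A$. The empty set is anchored. Let
\begin{equation}\label{eq:J}
J_A=\Bigl\{x\in A:\sum_{y\notin A}\frac{|f(y)|}{(1+|x-y|)^{d+1}}\ge\frac\kappa2\Bigr\}.
\end{equation}

\begin{lem}\label{lem:anchored}
There is a constant $C_1\ge1$, depending only on $d$, such that every finite set $A$ has an anchored subset $\Gamma$ with
\[
f(A)=f(\Gamma)\qquad\text{and}\qquad|\Gamma|\le|J_A|+C_1|f|(\Gamma).
\]
\end{lem}
\begin{proof}
Let $\kappa'=\kappa/(4(d+1))$. Call a cube $Q_\rho(x)$, with $x\in A$ and integer $\rho\ge0$, \emph{heavy} if $|f|(Q_\rho(x)\cap A)\ge\kappa'(1+\rho)^d$. There are finitely many heavy cubes. Let $B$ consist of $J_A$ and the sites of $A$ that lie in a heavy cube. For $x\in A\setminus B$, summation by parts gives
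\[
\sum_{y\in A}\frac{|f(y)|}{(1+|x-y|)^{d+1}}\le(d+1)\sum_{\rho\ge0}\frac{|f|(Q_\rho(x)\cap A)}{(1+\rho)^{d+2}}<\frac\kappa2.
\]
Thus all sites of $A\setminus B$ are regular, and $f$ vanishes there.

Let $\Gamma$ be the union of the components of $B$ that meet $\partial A$. The outside neighbors of any other component lie in $A\setminus B$. By Lemma~\ref{lem:neutral}, such a component contributes nothing to $f(A)$. Hence $f(A)=f(\Gamma)$.

If a heavy cube $Q$ meets $\Gamma$, then $Q\cap A\subseteq\Gamma$. When $Q\subseteq A$, this holds because $Q$ is connected. Otherwise, it holds because every component of $Q\cap A$ meets $\partial A$. Such a cube therefore satisfies $|Q|\le C|f|(Q\cap\Gamma)$. These cubes cover $\Gamma\setminus J_A$, and (F4) gives the bound on $|\Gamma|$.
\end{proof}

\begin{prop}\label{prop:transport}
There is a constant $c_2>0$ such that the following holds for $L\ge L_0$ and $T=\lfloor c_2L^d\rfloor$. Under any policy and from any initial configuration, the total odometer $U$ of the first $T$ steps satisfies
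\[
\EE\,U(V)\le CL^{d+2}\,\EE\,\delta(\eta_{T+1})+CL^{d+1}\log L.
\]
\end{prop}
\begin{proof}
Let $\sigma(x)$ and $\nu(x)$ count the additions and removals at $x$ during these steps. Put $D=m-\eta_{T+1}$ on $V$ and $f=\Delta U$ on $\ZZ^d$. On $V$, we have
\begin{equation}\label{eq:fplus}
f=\sigma-\nu+\eta_1-\eta_{T+1}\le\sigma+D.
\end{equation}
Outside $V$ we have $f\le0$, and $f(\ZZ^d)=0$. Taking $c_2\le1$, we conclude that
\begin{equation}\label{eq:total}
|f|(\ZZ^d)=2f^+(V)\le CL^d.
\end{equation}

Fix a deterministic set $A\subseteq V$, and define
\[
W_A=\max_{\Gamma\subseteq A\text{ anchored}}\Bigl(\sigma(\Gamma)-\frac{|\Gamma|}{4C_1}\Bigr)\ge0.
\]
This random variable depends on the additions only, and not on the policy. We claim that
\begin{equation}\label{eq:flux}
f(A)\le2\bigl(D(A)+W_A+|J_A|\bigr).
\end{equation}
We may assume that $f(A)\ge0$. The set $\Gamma$ of Lemma~\ref{lem:anchored} then has $f(\Gamma)\ge0$, so $|f|(\Gamma)\le2f^+(\Gamma)$. By \eqref{eq:fplus},
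\[
f^+(\Gamma)\le D(A)+W_A+\frac{|\Gamma|}{4C_1}\le D(A)+W_A+|J_A|+\tfrac12f^+(\Gamma).
\]
Since $f(A)\le f^+(\Gamma)$, this proves \eqref{eq:flux}.

We next bound $\EE W_A$. At most $C^n$ connected sets of size $n$ contain a given site. Hence there is a constant $z>0$ such that the sum of $z^{|S|}$ over all finite connected sets $S$ containing that site is at most one. Assigning each component of an anchored set to its first site in $\partial A$, in some fixed order, we obtain
\[
\sum_{\Gamma\subseteq A\text{ anchored}}z^{|\Gamma|}\le2^{|\partial A|}.
\]
Choose $\lambda\ge1$ with $\exp(1-\lambda/(4C_1))\le z$, and put $c_2=e^{-\lambda}$. For a fixed $\Gamma$, the variable $\sigma(\Gamma)$ is binomial with parameters $T$ and $|\Gamma|/L^d$, so $\EE e^{\lambda\sigma(\Gamma)}\le e^{|\Gamma|}$. Summing over anchored sets gives $\EE e^{\lambda W_A}\le2^{|\partial A|}$. By Jensen's inequality,
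\begin{equation}\label{eq:W}
\EE W_A\le|\partial A|.
\end{equation}

Finally, we apply these bounds to the level sets $A_s=\{\phi>s\}$, $s\ge0$. By \eqref{eq:green},
\[
U(V)=\langle\phi,f\rangle=\int_0^\infty f(A_s)\,ds.
\]
By \eqref{eq:deficit} and \eqref{eq:phi},
\[
\int_0^\infty D(A_s)\,ds=\langle\phi,D\rangle\le L^{d+2}\delta(\eta_{T+1}),\qquad\int_0^\infty|\partial A_s|\,ds\le L^{d+1}.
\]
The function $f$ is supported in $\{0,\dots,L+1\}^d$, and $|\phi(x)-\phi(y)|\le dL|x-y|$. Therefore \eqref{eq:J} and \eqref{eq:total} yield
\[
\int_0^\infty|J_{A_s}|\,ds\le\frac2\kappa\sum_y|f(y)|\sum_{x\in V}\frac{(\phi(x)-\phi(y))^+}{(1+|x-y|)^{d+1}}\le CL^{d+1}\log L.
\]
Integrating \eqref{eq:flux} over $s$, taking expectations and using \eqref{eq:W} completes the proof.
\end{proof}

\subsection{The trade-off between load and avalanche size}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start the controlled chain from the stationary distribution $\mu$ in \eqref{eq:averages}. In Proposition~\ref{prop:transport} we then have $\EE\,U(V)=Tg$ and $\EE\,\delta(\eta_{T+1})=\delta$. Dividing by $T$ gives
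\begin{equation}\label{eq:gup}
g\le C\delta L^2+CL\log L.
\end{equation}
In particular, $g\le CL^2$.

By Markov's inequality, the configurations with deficit at most $2\delta$ have $\mu$-probability at least $1/2$. One removal raises the deficit by at most $CL^{-d}$, which is at most $1/L$ for large $L$. If $\delta$ is below a small constant, Proposition~\ref{prop:mean} with $\varepsilon=2\delta+1/L$ therefore gives
\begin{equation}\label{eq:glow}
g\ge c\,(2\delta+1/L)^{-(d+1)}.
\end{equation}
Since $g\le CL^2$ and $d\ge2$, it follows that $\delta\ge cL^{-2/3}$ for large $L$. The same is trivially true when $\delta$ is not small. We may thus absorb the term $1/L$ in \eqref{eq:glow} and the term $L\log L$ in \eqref{eq:gup}, which proves (a) and (b). For small $\delta$, these two bounds imply $\delta^{d+2}\ge cL^{-2}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
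The lower bound in (i) follows from parts (a) and (c) of Theorem~\ref{thm:lower}. For the upper bound, let $K_0$ be the constant $C$ of Theorem~\ref{thm:upper}, and apply that theorem with
\[
\varepsilon=\max\bigl\{(K_0/K)^{1/(d+1)},\,L^{-2/(d+2)}\bigr\}.
\]

For (ii), let $0<s<1$. At most $2dsL^d$ sites of $V$ lie within distance $sL$ of $V^c$, and $\phi\ge s^2L^2/(2d)$ at all other sites. Hence every $\zeta\in\Omega$ satisfies
\[
L^{-d}\sum_{x\in V}(m-\zeta(x))\le C\bigl(s+s^{-2}\delta(\zeta)\bigr).
\]
Apply Theorem~\ref{thm:upper} with $\varepsilon=s^3$, where $s$ is small in terms of $\theta$.
\end{proof}

\begin{remark}
The small avalanches in Theorem~\ref{thm:upper} depend on continued control. Suppose that interventions stop in a state $\eta_1$. By \eqref{eq:green}, the expected number of topplings in the next $T$ steps is
\[
TL^{-d}\phi(V)+\phi(V)\bigl(\EE\,\delta(\eta_{T+1})-\delta(\eta_1)\bigr).
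\]
The uncontrolled gain $L^{-d}\phi(V)$ is of order $L^2$, so the uncontrolled average deficit is at least $c$ by Theorem~\ref{thm:lower}(b). If $\delta(\eta_1)$ is small, the second term therefore has a Ces\`aro limit of order $L^{d+2}$. These topplings are in addition to those of the ordinary stationary pile.
\end{remark}

\section{Discussion}\label{sec:discussion}

For boxes in dimension $d\ge2$ with capacity $m\ge2d$, we determined up to constants the smallest deficit that grain removal can sustain with a given, sufficiently large, mean avalanche size. The constraints on general policies also hold for $m=2d-1$. Three questions remain.

First, we have not proved Theorem~\ref{thm:upper} for $m=2d-1$, the capacity used for lattices in \cite{JJBL}. The obstruction is that the landing site may be empty when its avalanche ends, so that the grain cannot be taken back at once. Starting from the empty configuration, a controller can reach and hold the constant height $2d-2$ without any topplings, by removing each grain that exceeds it. To approach height $2d-1$ with our barrier, one would need to show that postponed removals remain sparse.

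Second, the exponent $2/(d+2)$ concerns the weighted deficit \eqref{eq:deficit}. By \eqref{eq:phi}, the unweighted density of missing sand is at least a constant multiple of the deficit, so it obeys the same lower bounds. It gives more weight to the layer near the boundary, and we have not determined its optimal order.

Finally, our results concern the mean avalanche size. Since the rule of Section~\ref{sec:policy} stores a large amount of sand, it would be useful to know whether a nearly full pile can also be sustained with higher moments of the avalanche size bounded uniformly in $L$.

\end{document}
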